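# Least-squares-based conjugate gradient methods for nonsmooth nonconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear conjugate gradient (CG) methods are normally analyzed for objectives with a Lipschitz gradient. We show that a least-squares choice of the direction makes differentiability unnecessary. Let $f$ be locally Lipschitz and bounded below, and impose the Wolfe–Powell conditions on Clarke subgradients, with a zero step allowed at a kink. We prove that every bounded infinite run of the unmodified Dai–Yuan or three-term Fletcher–Reeves method has a Clarke stationary cluster point. We then give two variants. For the first, every cluster point is stationary; if $f$ is semialgebraic and the restart radius decays fast enough, bounded runs converge. For $G$-Lipschitz $f$ with initial gap at most $\Delta$, where $\Delta\ge r\epsilon$, both variants can be tuned to reach an $(r,\epsilon)$-Goldstein stationary point in $O(G^2\Delta r^{-1}\epsilon^{-3})$ line searches. For $\epsilon\le G/22$ and $200r\epsilon\le\Delta\le G^2r/\epsilon$, this order is optimal in high dimension among all methods that move in the span of their gradients, whatever their stepsizes. In contrast, the three least-squares-based methods of Tang, Li and Cui can converge to a nonoptimal point of a nonsmooth convex function of three variables.

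**MSC:** 90C30; 65K05; 49J52; 90C60

**Keywords:** Conjugate gradient method; Least-squares technique; Wolfe–Powell line search; Nonsmooth optimization; Global convergence; Iteration complexity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is locally Lipschitz but need not be differentiable or convex. We write $\partial f$ for its Clarke subdifferential [1] and call $x$ *stationary* if $0\in\partial f(x)$.

A CG method holds a point $x_k$ and a vector $g_k\in\partial f(x_k)$, forms a direction $d_k$, and sets $x_{k+1}=x_k+\alpha_kd_k$. Put $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The classical directions are $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The Fletcher–Reeves (FR) [2], Dai–Yuan (DY) [3] and Hestenes–Stiefel (HS) [4] parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

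For fixed $0<\delta<\sigma<1$, we use two line searches.

- *The Wolfe–Powell line search* returns any $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$ with
$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\tag{1}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2}$$
- *The strong Wolfe–Powell line search* requires (1) and $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

For $f\in C^1$ these are the usual rules. When $g_k^Td_k<0$, a zero step is possible only if $\partial f(x_k)$ has more than one element.

Three-term methods add a vector to $d_k$ to secure sufficient descent. The three-term FR (TTFR) direction of Zhang et al. [5] is

$$d_k=-g_k+\beta_k^{\rm FR}d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}g_k.\tag{3}$$

Tang, Li and Cui [6] fitted a CG parameter to a three-term HS direction by least squares. Their directions have the form

$$d_k=-g_k+\beta_kd_{k-1}-\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}z_{k-1},\qquad \beta_k=\frac{g_k^Tz_{k-1}}{d_{k-1}^Ty_{k-1}}-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}.\tag{4}$$

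The method LSTT takes $z_{k-1}=y_{k-1}$. LSTT+ also resets $d_k=-g_k$ whenever $\beta_k\le0$. MLSTT+ uses the same reset with $z_{k-1}=g_k-(\|g_k\|/\|g_{k-1}\|)g_{k-1}$. For the last two methods, $\liminf\|g_k\|=0$ holds without convexity if the level set is bounded and the gradient is Lipschitz. As in [3, 7, 8], the proof uses the Zoutendijk condition, which is unavailable for nonsmooth functions.

Whether a smooth method with the ordinary Wolfe–Powell search survives the loss of smoothness has been studied mainly for quasi-Newton methods. Lewis and Overton [9] asked whether BFGS, started at random on a semialgebraic function, has only stationary cluster points. Recent work treats convex cases [10, 11], and limited-memory BFGS can fail on a simple convex function [12]. Early failures of conjugate descent with exact searches are due to Thompson [13].

Methods designed for nonsmooth problems use further devices, such as regularization [14], null steps and resets [15, 16], or random sampling [17]. The work closest to our first theorem is that of Bethke et al. [18]. They extend Wolfe's method [15] to semismooth functions and show that it can converge only to stationary points. We do not assume that the iterates converge, or that $f$ is semismooth.

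To measure approximate stationarity we follow Goldstein [19] and set

$$\partial_rf(x)=\operatorname{conv}\bigcup_{\|z-x\|\le r}\partial f(z),\qquad \Gamma_r(x)=\operatorname{dist}\big(0,\partial_rf(x)\big).$$

A point with $\Gamma_r(x)\le\epsilon$ is *$(r,\epsilon)$-stationary*. Randomized methods find one at a cost of order $r^{-1}\epsilon^{-3}$ [20, 21], which is optimal for noisy oracles [21]. Kong and Lewis [22] gave a deterministic method based on a special bisection. No deterministic method has a dimension-free bound on the number of evaluations [23], so all our upper bounds count line searches.

Our starting point is to apply least squares differently from [6]: we fit the new direction to the previous one, with sufficient descent as the constraint. This gives the following results for locally Lipschitz functions that are bounded below.

1. Every bounded infinite run of DY or TTFR has a stationary cluster point. The same holds for FR with the strong search and $\sigma<1/2$ (Theorem 1). Thus, for bounded level sets, the theorems of Dai and Yuan [3] and Al-Baali [7] need no Lipschitz gradient.
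2. A restarted multi-term variant has only stationary cluster points (Theorem 2). It attains the order $r^{-1}\epsilon^{-3}$ for Lipschitz $f$, and a better order when its memory covers the smooth pieces of $f$ (Theorem 3). With a rapidly decaying restart radius, its bounded runs converge on semialgebraic functions (Theorem 4).
3. A safeguard gives the methods (4) the convergence property in item 1. For Lipschitz $f$, it produces one iterate that meets the bound of order $r^{-1}\epsilon^{-3}$ for all radii at once (Theorem 5).
4. In the parameter range stated in the abstract, no gradient-span method has a better dimension-free order (Theorem 6). Without a safeguard, all three methods (4) can fail (Theorem 7).

Section 2 derives the directions, and Sect. 3 analyzes the basic method. Section 4 treats the two variants. Section 5 contains the negative results, and Sect. 6 concludes.

## 2 Least-squares projection (LSP) CG method

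Write $d_k=\|g_k\|^2p_k$. The sufficient descent condition $g_k^Td_k\le-\|g_k\|^2$ becomes $g_k^Tp_k\le-1$. Given a reference vector $q_k$ and an index set $J_k$ with $k\in J_k\subseteq\{0,\dots,k\}$, define

$$p_k=\arg\min\big\{\|p-q_k\|^2:\ g_j^Tp\le-1\text{ for all }j\in J_k\big\}.\tag{5}$$

We use (5) in two ways. A *start* has $q_k=0$ and $J_k=\{k\}$, which gives $d_k=-g_k$. A *continuation* has $q_k=p_{k-1}$ and $J_k\subseteq J_{k-1}\cup\{k\}$.

**Lemma 1** *Consider a start followed by feasible continuations, with nonzero $g_k$ and Wolfe–Powell steps. Then $g_k^Tp_k=-1$, and every feasible point $w$ of (5) satisfies*

$$\|p_k-w\|^2\le\|q_k-w\|^2-\frac{(1-\sigma)^2}{\|g_k\|^2}.\tag{6}$$

*Moreover,*

$$\|s_k\|\le\delta^{-1}\|p_k\|(f_k-f_{k+1}).\tag{7}$$

*Proof* We argue by induction. The inequality $g_k^Tq_k\ge-\sigma$ is trivial at a start. At a continuation it follows from (2) and $g_{k-1}^Tp_{k-1}=-1$. Hence $q_k$ violates the constraint with index $k$, while it satisfies all the others.

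If $g_k^Tp_k<-1$, a small move from $p_k$ toward $q_k$ would preserve feasibility and reduce the objective. Therefore $g_k^Tp_k=-1$, and $\|p_k-q_k\|\ge(1-\sigma)/\|g_k\|$. The projection inequality

$$\|p_k-w\|^2\le\|q_k-w\|^2-\|p_k-q_k\|^2$$

now gives (6). Finally, $s_k=t_kp_k$ with $t_k\ge0$, and (1) reads $f_k-f_{k+1}\ge\delta t_k$. This proves (7). □

The basic method keeps one constraint. All algorithms below stop if $g_k=0$.

> **Algorithm 1: Least-squares projection algorithm (LSP)**
>
> **Step 0:** Take $x_0$ and $g_0\in\partial f(x_0)$. Put $p_{-1}=0$ and $k=0$.
>
> **Step 1:** Solve (5) with $q_k=p_{k-1}$ and $J_k=\{k\}$. Put $d_k=\|g_k\|^2p_k$.
>
> **Step 2:** Obtain $x_{k+1}$ and $g_{k+1}$ from (1) and (2). Increase $k$ by one and return to Step 1.

This algorithm is a classical method in another form. Its solution is

$$p_k=p_{k-1}-\frac{1+g_k^Tp_{k-1}}{\|g_k\|^2}g_k,\tag{8}$$

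and multiplication by $\|g_k\|^2$ gives the TTFR direction (3). For $k\ge1$ we have $1+g_k^Tp_{k-1}=p_{k-1}^Ty_{k-1}>0$, so $p_k$ is also a positive multiple of

$$-g_k+\frac{\|g_k\|^2}{p_{k-1}^Ty_{k-1}}p_{k-1}.$$

This expression does not change when $p_{k-1}$ is rescaled, and it is the DY direction. Since rescaling a direction does not affect which points satisfy (1) and (2), *LSP, TTFR and DY have the same runs*.

A continuation with $J_k=\{k-1,k\}$ gives the three-term direction

$$d_k=\beta_k^{\rm FR}\Big(d_{k-1}-\frac{d_{k-1}^Ty_{k-1}}{\|v_k\|^2}v_k\Big),\qquad v_k=g_k-\frac{\min\{0,g_k^Tg_{k-1}\}}{\|g_{k-1}\|^2}g_{k-1}.\tag{9}$$

Indeed, if $g_k^Tg_{k-1}\ge0$, then (8) already satisfies both constraints. Otherwise, provided $v_k\neq0$, formula (9) makes both constraints active with positive multipliers. If $v_k=0$, the problem is infeasible.

The one-constraint least-change idea appears in Neumaier et al. [24], where it limits zigzagging on smooth problems. Inequality (6) is the standard estimate for the relaxation method for linear inequalities [25] and the perceptron [26]. We use it in place of the Zoutendijk condition.

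## 3 Convergence analysis for locally Lipschitz functions

The following assumption is in force in Sects. 3 and 4.

**Assumption 1** The function $f$ is locally Lipschitz, and $f(x_0)-\inf f\le\Delta<\infty$.

The map $\partial f$ is locally bounded, has a closed graph, and has nonempty convex values [1]. By Carathéodory's theorem, $\partial_rf(x)$ is therefore compact and $(r,x)\mapsto\Gamma_r(x)$ is lower semicontinuous on $[0,\infty)\times\mathbb R^n$.

Suppose that $\Gamma_r(x)>0$, and let $\bar g$ be the shortest vector in $\partial_rf(x)$. Then $w=-\bar g/\|\bar g\|^2$ satisfies

$$\|w\|=1/\Gamma_r(x),\qquad g^Tw\le-1\quad\text{for all }g\in\partial_rf(x).\tag{10}$$

We first check that the line searches always have a solution.

**Lemma 2** *If $g\in\partial f(x)$ and $g^Td<0$, there are $\alpha\ge0$ and $g_+\in\partial f(x+\alpha d)$ with $f(x+\alpha d)-f(x)\le\delta\alpha g^Td$ and $g_+^Td=\delta g^Td$.*

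*Proof* The function $t\mapsto f(x+td)-\delta tg^Td$ tends to $+\infty$, so it has a minimizer $\alpha$ on $[0,\infty)$. This gives the first relation.

The Clarke directional derivative at $x+\alpha d$ along $d$ is at least $\delta g^Td$. Hence some $g'\in\partial f(x+\alpha d)$ has $g'^Td\ge\delta g^Td$. Some $g''$ in the same set satisfies the reverse inequality: use the direction $-d$ if $\alpha>0$, and take $g''=g$ if $\alpha=0$. A convex combination of $g'$ and $g''$ gives $g_+$. □

**Theorem 1** *Let $\{x_k\}$ be an infinite run of DY or TTFR with the Wolfe–Powell line search, or of FR with the strong Wolfe–Powell line search and $\sigma<1/2$. Then*

$$\liminf_{k\to\infty}\Gamma_r(x_k)=0\quad\text{for every }r>0.$$

*If $\{x_k\}$ is bounded, it has a stationary cluster point. If in addition $f\in C^1$, then $\liminf\|g_k\|=0$.*

*Proof* Consider Algorithm 1 first. Suppose that $\Gamma_r(x_k)\ge\epsilon>0$ for all $k\ge k_1$. Given $k_i$, let $w_i$ be the vector (10) at $x_{k_i}$, and let $k_{i+1}$ be the first $k>k_i$ with $\|x_k-x_{k_i}\|>r$.

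For $k_i\le k<k_{i+1}$ we have $g_k\in\partial_rf(x_{k_i})$, so (6) holds with $w=w_i$. These subgradients are bounded. Thus $\|p_k-w_i\|^2$ falls by a fixed positive amount at each such step, and $k_{i+1}$ is finite. For the same indices,

$$\|p_k\|\le\|p_{k_i-1}-w_i\|+\|w_i\|\le\|p_{k_i-1}\|+2/\epsilon.$$

Put $P=\|p_{k_1-1}\|$. Induction on $i$ gives $\|p_k\|\le P+2i/\epsilon$ for $k_i\le k<k_{i+1}$. Summing (7) over these indices, we obtain

$$f_{k_i}-f_{k_{i+1}}\ge\frac{\delta r}{P+2i/\epsilon}.$$

The sum of the right-hand side over $i$ diverges, which contradicts Assumption 1.

For FR, put $p_k=(1-\sigma)d_k/\|g_k\|^2$ and $p_{-1}=0$. Then

$$p_k=p_{k-1}-(1-\sigma)g_k/\|g_k\|^2.$$

The numbers $\tau_k=-g_k^Tp_k$ satisfy $\tau_0=1-\sigma$ and $|\tau_k-(1-\sigma)|\le\sigma\tau_{k-1}$. As in [7], induction gives $1-2\sigma\le\tau_k\le1$. If $g_k^Tw\le-1$, then $g_k^T(p_k-w)\ge0$, and expanding $\|p_{k-1}-w\|^2$ gives (6) with $q_k=p_{k-1}$. Also, (7) holds with $\delta(1-2\sigma)$ in place of $\delta$. The preceding argument therefore applies.

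Finally, suppose that the run is bounded. Choose increasing indices $l_j$ with $\Gamma_{1/j}(x_{l_j})\le1/j$. By lower semicontinuity, every cluster point $\bar x$ of this subsequence has $\Gamma_0(\bar x)=0$. The last assertion follows from continuity of the gradient. □

## 4 Two improved variants of the LSP CG method

The proof of Theorem 1 lets $\|p_k\|$ grow as the iterates travel. It yields only one stationary cluster point and no polynomial bound. Both variants below control this growth.

### 4.1 A restarted multi-term version (LSP+)

Fix a memory $m\ge1$ and a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ with $\rho(t)\to0$ as $t\to0$. We restart when the distance travelled is too large for the current direction. Resets based on distance go back to [15, 16].

> **Algorithm 2: Restarted LSP algorithm (LSP+)**
>
> **Step 0:** Take $x_0$ and $g_0\in\partial f(x_0)$. Put $k=0$.
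>
> **Step 1 (start):** Put $k_0=k$, $J_k=\{k\}$ and $p_k=-g_k/\|g_k\|^2$.
>
> **Step 2:** With $d_k=\|g_k\|^2p_k$, obtain $x_{k+1}$ and $g_{k+1}$ from (1) and (2). Increase $k$ by one.
>
> **Step 3:** Consider (5) with $q_k=p_{k-1}$ and $J_k=\{\max(k_0,k-m+1),\dots,k\}$. If it has a solution $p$ and
> $$\sum_{j=k_0}^{k-1}\|s_j\|\le\rho\big(2/\|p\|\big),\tag{11}$$
> put $p_k=p$ and go to Step 2. Otherwise go to Step 1.

For $m=2$ this is the three-term method (9) with restarts. The next two lemmas describe its behavior at iterates that satisfy

$$\Gamma_r(x_k)\ge\epsilon,\qquad\text{where }\epsilon>0\text{ and }r=\rho(\epsilon).\tag{12}$$

**Lemma 3** *If $x_k$ satisfies (12), then $\|p_k\|\le2/\epsilon$. If, in addition, a start occurs at $k\ge1$, the path length since the previous start exceeds $r$.*

*Proof* At a start, $\|p_k\|=1/\|g_k\|\le1/\epsilon$. Now let $k\ge1$, let $k_0$ be the last start before $k$, and let $\ell$ be the left-hand side of (11).

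Suppose that $\ell\le r$. Then $g_{k_0},\dots,g_k$ lie in $\partial_rf(x_k)$. The vector $w$ in (10) at $x_k$ is thus feasible for all problems (5) from $k_0$ to $k$. Applying (6) from the reference vector $0$ shows that the solution $p$ in Step 3 satisfies $\|p-w\|\le\|w\|$. Hence $\|p\|\le2/\epsilon$ and $\ell\le\rho(\epsilon)\le\rho(2/\|p\|)$. So $p$ is accepted and no start occurs.

If $\ell>r$ and $p$ is accepted, then (11) gives $\rho(2/\|p\|)>\rho(\epsilon)$. Hence $\|p\|<2/\epsilon$. □

**Lemma 4** *Suppose that (12) holds for $k_1\le k<k_2$. Then*

$$\sum_{k=k_1}^{k_2-1}\|s_k\|\le\frac{2(f_{k_1}-f_{k_2})}{\delta\epsilon}\le\Lambda:=\frac{2\Delta}{\delta\epsilon}.\tag{13}$$

*If also $\|g_k\|\le G$ for these indices, then*

$$k_2-k_1\le\Big(2+\frac{4\Delta}{\delta r\epsilon}\Big)\Big(m+\frac{9G^2}{(1-\sigma)^2\epsilon^2}\Big).\tag{14}$$

*Proof* Relation (13) follows from (7) and Lemma 3.

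Put $S_k=\sum_{j=k_1}^{k-1}\|s_j\|$. Split $\{k_1,\dots,k_2-1\}$ into consecutive blocks, opening a new block at each start and at each index where $\lfloor S_k/r\rfloor$ increases. By Lemma 3 there are at most $1+\Lambda/r$ starts in this range. The floor increases at most $\Lambda/r$ times. So there are at most $2+2\Lambda/r$ blocks.

Consider a block $\{i,\dots,i'\}$ with more than $m$ elements. All its iterates lie within distance $r$ of $x_i$. Let $w$ be the vector (10) at $x_i$. For $i+m\le k\le i'$, the set $J_k$ is contained in the block, so (6) holds for $w$ with $q_k=p_{k-1}$. Since $\|p_{i+m-1}-w\|\le3/\epsilon$, there are at most $9G^2/((1-\sigma)^2\epsilon^2)$ such indices. This proves (14). □

**Theorem 2** *Every cluster point of an infinite run of Algorithm 2 is stationary.*

*Proof* Let $\bar x$ be a cluster point with $\Gamma_0(\bar x)>0$. By lower semicontinuity and $\rho(t)\to0$, there are $\epsilon,R>0$ such that $\Gamma_{\rho(\epsilon)}(x)\ge\epsilon$ whenever $\|x-\bar x\|\le R$.

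Let $f_\infty=\lim f_k$. Choose $k_1$ with $\|x_{k_1}-\bar x\|\le R/2$ and $f_{k_1}-f_\infty\le\delta\epsilon R/4$. By (13) and induction, all later iterates lie within distance $R$ of $\bar x$. The subgradients are bounded there, so (14) holds for every $k_2>k_1$. This is impossible. □

**Theorem 3** *Let $\epsilon>0$ and $r=\rho(\epsilon)$. Let $N$ be the first index at which Algorithm 2 reaches an $(r,\epsilon)$-stationary point.*

*(i) If $f$ is $G$-Lipschitz, then $N$ is at most the right-hand side of (14).*

*(ii) Suppose that there are $L$-Lipschitz maps $\Phi_1,\dots,\Phi_m:\mathbb R^n\to\mathbb R^n$, with $L>0$, such that $g_k\in\{\Phi_1(x_k),\dots,\Phi_m(x_k)\}$ for all $k$. Then*

$$N\le m\Big(1+\frac{2\Delta}{\delta r\epsilon}+\frac{4L\Delta}{\delta(1-\sigma)\epsilon^2}\Big).$$

*Proof* Part (i) is Lemma 4 with $k_1=0$.

For (ii), take a finite integer $N'\le N$ and consider the $\lfloor N'/m\rfloor$ groups $\{im,\dots,im+m\}$ contained in $\{0,\dots,N'\}$. By Lemma 3 and (13), at most $\Lambda/r$ groups have a start at an interior index.

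In any other group, two indices $j<l$ use the same map, and $j\in J_{l-1}$. Thus $g_j^Tp_{l-1}\le-1$, whereas (2) gives $g_l^Tp_{l-1}\ge-\sigma$. Consequently,

$$1-\sigma\le(g_l-g_j)^Tp_{l-1}\le\frac{2L}{\epsilon}\|x_l-x_j\|.$$

Each such group has path length at least $(1-\sigma)\epsilon/(2L)$. By (13),

$$\lfloor N'/m\rfloor\le\frac{\Lambda}{r}+\frac{2L\Lambda}{(1-\sigma)\epsilon},$$

which proves the bound. □

With $\rho(t)=t$, part (i) gives $O(\epsilon^{-4})$ line searches and part (ii) gives $O(\epsilon^{-2})$. In particular, the three-term method (9) has the usual smooth order on the maximum or minimum of two functions with Lipschitz gradients, provided the search returns the gradient of one of them. Counting repeated pieces is an idea of Zhang and Sra [27], who used it for bundle-level methods on convex and weakly convex problems.

We next prove convergence of the whole sequence. We use the nonsmooth Łojasiewicz inequality of Bolte et al. [28] in the following form. If $f$ is locally Lipschitz and semialgebraic, $K$ is a closed ball and $\bar f\in\mathbb R$, there are $c,t_0>0$ and $\theta\in(0,1)$ such that

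$$\Gamma_0(x)\ge2c\,(f(x)-\bar f)^\theta\quad\text{whenever }x\in K,\ 0<f(x)-\bar f\le t_0.\tag{15}$$

The final summation below is the standard one [29]. For the subgradient method with steps of order $1/k$, convergence of bounded runs was proved by Lai and Song [30].

**Theorem 4** *Let $f$ be semialgebraic, and suppose that $\rho(t)=o(t^q)$ as $t\to0$ for every $q>0$. Then every bounded infinite run of Algorithm 2 satisfies $\sum_k\|s_k\|<\infty$ and converges to a stationary point.*

*Proof* Put $\bar f=\lim f_k$ and $h_k=f_k-\bar f$. If some $h_k$ is zero, (7) shows that all later steps vanish. Assume therefore that $h_k>0$ for all $k$.

Let $K$ contain the run, and take $c,t_0,\theta$ from (15). For $0<t\le t_0$ define

$$R(t)=\sup\big\{r\in[0,1]:\ \Gamma_r(x)\ge ct^\theta\text{ for all }x\in K\text{ with }f(x)=\bar f+t\big\}.$$

By (15), lower semicontinuity and compactness, $R(t)>0$.

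We may enlarge $\theta$ and shrink $t_0$ beforehand so that $\theta$ is rational. The graph of $\partial f$ is semialgebraic, so $R$ is semialgebraic by the Carathéodory and Tarski–Seidenberg theorems. A positive semialgebraic function of one variable is bounded below by a power near zero [31]. Thus $R(t)>t^q$ for some $q>0$ and all small $t$. The assumption on $\rho$ now gives $\rho(ct^\theta)<R(t)$ for all small $t$.

Since $\Gamma_r$ is nonincreasing in $r$, condition (12) holds with $\epsilon=ch_k^\theta$ for all large $k$. Lemma 3, (7) and concavity give

$$\|s_k\|\le\frac{2(h_k-h_{k+1})}{c\delta h_k^\theta}\le\frac{2\big(h_k^{1-\theta}-h_{k+1}^{1-\theta}\big)}{c\delta(1-\theta)}.$$

The steps are therefore summable. In both cases the limit is stationary by Theorem 2. □

For prescribed $r$ and $\epsilon$, the choice $\rho(t)=re^{1-\epsilon/t}$ satisfies the conditions on $\rho$ in Theorems 2–4 simultaneously.

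### 4.2 A safeguarded version of LSTT (SLSTT)

The second variant keeps a method (4) as long as its average progress is adequate. Fix $\xi>0$, and call $k$ *successful* if $f_k\le f_0-\xi k$. The index $0$ is successful.

> **Algorithm 3: Safeguarded LSTT algorithm (SLSTT)**
>
> **Step 0:** Take $x_0$ and $g_0\in\partial f(x_0)$. Put $k=0$.
>
> **Step 1:** If $k$ is successful, take any $d_k$ with $g_k^Td_k<0$, such as the LSTT, LSTT+ or MLSTT+ direction, and go to Step 3.
>
> **Step 2:** Solve (5) with $J_k=\{k\}$, using $q_k=0$ if $k-1$ was successful and $q_k=p_{k-1}$ otherwise. Put $d_k=\|g_k\|^2p_k$.
>
> **Step 3:** Obtain $x_{k+1}$ and $g_{k+1}$ from (1) and (2). Increase $k$ by one and return to Step 1.

**Theorem 5** *Every infinite run of Algorithm 3 satisfies the conclusions of Theorem 1. If $f$ is $G$-Lipschitz, every run contains an index $k^*\le1+\Delta/\xi$ such that*

$$\Gamma_r(x_{k^*})\le\Big(\frac{4\xi G^2}{\delta(1-\sigma)^2r}\Big)^{1/3}\quad\text{for all }r>0.$$

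*Proof* Successful indices are at most $\Delta/\xi$. If the run stops at the last one, that iterate is stationary and we are done. Otherwise let $k^*$ be the next index. From $k^*$ on, the method is Algorithm 1 started at $x_{k^*}$, which proves the first assertion.

Fix $r>0$ and suppose that $\epsilon:=\Gamma_r(x_{k^*})>0$. Let $j$ be the first index after $k^*$ with $\|x_j-x_{k^*}\|>r$. The run cannot stop before leaving this ball. Applying (6) from the reference vector $0$, with $w$ from (10), gives

$$1\le j-k^*\le\frac{G^2}{(1-\sigma)^2\epsilon^2},\qquad \|p_k\|\le\frac2\epsilon\quad(k^*\le k<j).$$

The index $k^*-1$ is successful and $j$ is not. Together with (7), this yields

$$\frac{\delta r\epsilon}{2}\le f_{k^*}-f_j<\xi(j-k^*+1)\le\frac{2\xi G^2}{(1-\sigma)^2\epsilon^2}.$$

Solving for $\epsilon$ completes the proof. □

In particular, $\xi=\delta(1-\sigma)^2r\epsilon^3/(4G^2)$ gives an $(r,\epsilon)$-stationary iterate within $1+O(G^2\Delta r^{-1}\epsilon^{-3})$ line searches.

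## 5 Two negative results

### 5.1 A matching lower bound

Call $\{x_k\}$ a *gradient-span sequence* if

$$x_k\in x_0+\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_{k-1})\}\quad\text{for all }k.$$

This covers all the CG formulas above, with any memory, restart rule and stepsizes, including exact line searches. As in [32, 33], we construct a function that reveals one coordinate per iteration. The additional task is to keep a common descent direction on a whole ball around each reachable point.

**Theorem 6** *There is an absolute constant $c_0>0$ with the following property. Let $r>0$, $0<\epsilon\le G/22$ and $200r\epsilon\le\Delta\le G^2r/\epsilon$. Then there are $n$ and a $G$-Lipschitz function $f\in C^\infty(\mathbb R^n)$ with $f(0)-\inf f\le\Delta$ such that every gradient-span sequence with $x_0=0$ satisfies*

$$\Gamma_r(x_k)>\epsilon\quad\text{for all }k\le c_0\frac{G^2\Delta}{r\epsilon^3}.$$

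*Proof* *Construction.* Take integers $T\ge4$ and $2T\le n\le T^2$, to be fixed later. Put

$$a=T^{-1/2},\qquad \eta=\frac{a}{4(n+1)},\qquad h(t)=\min\{t,31a\}.$$

Write $x^i$ for the coordinates of $x$, set $x^{n+1}=0$, and let $t_+=\max\{t,0\}$. For $1\le j\le n+1$ define

$$A_j(x)=\Big(\sum_{j<i\le n}(x^i-\eta)_+^2\Big)^{1/2},\qquad B(x)=\Big(\sum_{i=1}^n(-x^i-\eta)_+^2\Big)^{1/2},$$

$$F_j(x)=-x^j-\frac1T\sum_{i<j}h(x^i)-2A_j(x)-4j\eta,\qquad F=B+\max_jF_j.$$

The functions $B$ and $F_j$ are directionally differentiable and nonincreasing in every coordinate. Since $\sqrt n\le T$, the function $F$ is $5$-Lipschitz. Also $F(0)=-4\eta$ and $F\ge F_{n+1}\ge-32an/T$.

Let $\hat F$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\eta/2$. Then $\hat F$ is smooth and $5$-Lipschitz, and $\hat F(0)<0$. Hence

$$\hat F(0)-\inf\hat F\le32nT^{-3/2}.\tag{16}$$

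*One coordinate per iteration.* Let $E_k$ be the span of the first $k$ coordinate vectors, with $0\le k<n$. Suppose that $|x^i|<\eta$ for all $i>k$. For $j\ge k+2$ we have $A_j(x)=A_{k+1}(x)=0$, and so

$$F_{k+1}(x)-F_j(x)\ge-2\eta+3(j-k-1)\eta>0.$$

On this open set, $F=B+\max_{j\le k+1}F_j$, which does not depend on $x^{k+2},\dots,x^n$. Therefore $\nabla\hat F(x)\in E_{k+1}$ for $x\in E_k$. Every gradient-span sequence from $0$ thus has $x_k\in E_k$.

*A common descent direction.* Let $x\in E_{n-T}$. We claim that there is a unit vector $w$, with nonnegative coordinates, for which the one-sided directional derivative satisfies

$$F'(z;w)\le-a/2\quad\text{whenever }\|z-x\|\le2.\tag{17}$$

Suppose first that $B(x)\ge6$. Let $b(z)$ have coordinates $(-z^i-\eta)_+$, and take $w=b(x)/B(x)$. Since $\|b(z)-b(x)\|\le2$,

$$B'(z;w)=-\frac{b(z)^Tw}{\|b(z)\|}\le-\frac{B(x)-2}{B(x)+2}\le-\frac12.$$

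Every $F_j$ is nonincreasing along $w$, so (17) holds.

Suppose now that $B(x)<6$. Then $z^j>-9$ for all $j$. Let $J$ be the least $j\ge1$ with $A_j(x)\le13$. Since $A_{n-T}(x)=0$, we have $J\le n-T$.

For $j<J$ we have $A_j(z)>11$, and

$$-z^j+\frac{h(z^j)}T<9,\qquad \frac1T\sum_{j<i\le n}h(z^i)\le A_j(z)+\frac{n\eta}T.$$

The second inequality uses $h(t)\le(t-\eta)_++\eta$ and $\sqrt n\le T$. Because $n\eta/T+4(n+1)\eta\le2a\le1$, it follows that

$$F_j(z)-F_{n+1}(z)<10-A_j(z)<0.$$

So only indices $j\ge J$ can attain the maximum at $z$.

Let $w$ equal $a$ on $W=\{J,\dots,J+T-1\}$ and zero elsewhere. For $j\in W$, the term $-x^j$ and monotonicity give $F_j'(z;w)\le-a$.

Since $A_J(z)\le15$, at most $15^2/(30a)^2=T/4$ indices $i>J$ have $z^i\ge31a$. Hence at least $3T/4-1\ge T/2$ indices in $W$ have $z^i<31a$. For $j\ge J+T$, the sum in $F_j$ contains all these indices, and so $F_j'(z;w)\le-a/2$. As $B'(z;w)\le0$, this proves (17).

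Averaging (17) gives $\nabla\hat F(z)^Tw\le-a/2$ for $\|z-x\|\le1$. Every convex combination of these gradients therefore has norm at least $a/2$.

*Scaling.* Take $f(x)=(Gr/5)\hat F(x/r)$, with

$$T=\Big\lfloor\frac{G^2}{121\epsilon^2}\Big\rfloor,\qquad n=\min\Big\{T^2,\Big\lfloor\frac{\Delta T^{3/2}}{7Gr}\Big\rfloor\Big\}.$$

Then $T\ge4$ and $\sqrt T\ge G/(13\epsilon)$. The assumption $\Delta\ge200r\epsilon$ gives $n\ge2T$. The function $f$ is $G$-Lipschitz, and (16) gives $f(0)-\inf f\le\Delta$. For $k\le n-T$ we have $\Gamma_r(x_k)\ge Ga/10>\epsilon$. Finally,

$$n-T\ge\frac n2\ge c_0\min\Big\{\frac{G^4}{\epsilon^4},\frac{G^2\Delta}{r\epsilon^3}\Big\}=c_0\frac{G^2\Delta}{r\epsilon^3}$$

for an absolute constant $c_0>0$. □

For fixed $m$, $\delta$ and $\sigma$, Theorems 3(i) and 5 match this bound up to a constant factor.

### 5.2 Failure of LSTT, LSTT+ and MLSTT+

The directions (4) also satisfy $g_k^Td_k\le-\|g_k\|^2$ [6]. The next example shows that this property cannot replace (6).

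**Theorem 7** *Let $\delta\le5/8$. There is a convex Lipschitz function on $\mathbb R^3$ with bounded level sets on which LSTT, LSTT+ and MLSTT+ have a common run with the following properties. The function is smooth near every iterate. Every step is positive and exact, and satisfies the strong Wolfe–Powell conditions. The iterates converge to a point $\bar x$ with $\Gamma_0(\bar x)=1$.*

*Proof* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $x=(v,u)$. Put

$$\omega=\frac{1+2\sqrt2\,\mathrm i}{3},\qquad e=\Big(\frac12+\frac{5\sqrt2}{4}\mathrm i,\,-\frac32\Big),\qquad x_0=\Big(-\frac{5\sqrt2}{2}\mathrm i,\,5\Big),\qquad g_0=-d_0=-\frac{16}9e.$$

For $k\ge1$, put $\lambda_k=(3/5)^{k-1}$ and

$$x_k=\lambda_k(\omega^{k-1},2),\qquad g_k=(3\omega^{k-1},1),\qquad d_k=\Big(\Big(-\frac52+\frac{5\sqrt2}{4}\mathrm i\Big)\omega^{k-1},\,-\frac52\Big).$$

Define

$$f(x)=\max\{3|v|+u,\ \ g_0^T(x-x_1),\ \ -u-2\}.$$

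This function is convex and Lipschitz. Its first and third entries make all level sets bounded.

At $x_0$ the second entry equals $20$ and is the only active one. For $k\ge1$ the first entry equals $5\lambda_k$, and the third is negative. Since $\|g_0\|^2=160/9$ and $g_0^Tx_1=40/9$, the second entry is at most

$$\frac{20\sqrt2}{3}\lambda_k-\frac{40}9<5\lambda_k.$$

Thus $f$ is smooth near each $x_k$, with gradient $g_k$.

Direct calculation gives $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_0=9/8$ and $\alpha_k=8\lambda_k/25$ for $k\ge1$. It also gives

$$g_k^Td_k=-\|g_k\|^2,\qquad g_{k+1}^Td_k=0\qquad(k\ge0).$$

By convexity, all steps are exact. The ratio $(f_k-f_{k+1})/(\alpha_k\|g_k\|^2)$ equals $3/4$ for $k=0$ and $5/8$ for $k\ge1$, so the strong Wolfe–Powell conditions hold.

With exact steps, (4) reduces to $d_k=-g_k+\beta_kd_{k-1}$ with $\beta_k=g_k^Tz_{k-1}/\|g_{k-1}\|^2$. As $g_1^Tg_0=0$, both choices of $z_0$ give $\beta_1=9/16$, and indeed $d_1=-g_1+e$. For $k\ge2$ we have $\|g_k\|^2=\|g_{k-1}\|^2=10$ and $g_k^Tg_{k-1}=4$. Both choices then give $\beta_k=3/5$, and indeed $d_k=-g_k+\frac35d_{k-1}$. No reset occurs, because every $\beta_k$ is positive.

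Finally, $x_k\to0$. Near the origin $f=3|v|+u$, so $\Gamma_0(0)=1$. □

The same run is produced by every method that reduces to HS when the steps are exact and $\beta_k^{\rm HS}>0$. By Theorem 1, DY drives the values of this function to the minimum.

## 6 Conclusion

Fitting each direction to its predecessor, subject to sufficient descent, gives the distance inequality (6). This inequality supports a convergence theory for CG methods on locally Lipschitz functions that needs neither convexity nor the Zoutendijk condition. It applies to the unmodified DY, TTFR and FR methods, and it leads to variants whose number of line searches is optimal among gradient-span methods in the range of Theorem 6.

The results do not bound the work inside a line search, and we have not tested the variants numerically. We also leave open the optimal order for $r<\epsilon\Delta/G^2$, and whether LSP+ has the linear rates observed for BFGS in [9].

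## References

1. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
2. Fletcher, R., Reeves, C.M.: Function minimization by conjugate gradients. Comput. J. **7**, 149–154 (1964)
3. Dai, Y.H., Yuan, Y.X.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. **10**, 177–182 (1999)
4. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409–436 (1952)
5. Zhang, L., Zhou, W.J., Li, D.H.: Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. Numer. Math. **104**, 561–572 (2006)
6. Tang, C., Li, S., Cui, Z.: Least-squares-based three-term conjugate gradient methods. J. Inequal. Appl. **2020**, Article ID 27 (2020)
7. Al-Baali, M.: Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA J. Numer. Anal. **5**, 121–124 (1985)
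8. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
9. Lewis, A.S., Overton, M.L.: Nonsmooth optimization via quasi-Newton methods. Math. Program. **141**, 135–163 (2013)
10. Xie, Y.: BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026)
11. Asl, A., Overton, M.L.: Memoryless BFGS on a nonsmooth convex function: two new results. arXiv:2611.10284 (2026)
12. Asl, A., Overton, M.L.: Analysis of limited-memory BFGS on a class of nonsmooth convex functions. IMA J. Numer. Anal. **41**, 1–27 (2021)
13. Thompson, J.R.: Examples of non-convergence of conjugate descent algorithms with exact line-searches. Math. Program. **12**, 356–360 (1977)
14. Jauny, Kumar, G.: A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems. arXiv:2608.11689 (2026)
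15. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Stud. **3**, 145–173 (1975)
16. Mifflin, R.: An algorithm for constrained optimization with semismooth functions. Math. Oper. Res. **2**, 191–207 (1977)
17. Burke, J.V., Lewis, A.S., Overton, M.L.: A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. SIAM J. Optim. **15**, 751–779 (2005)
18. Bethke, F., Griewank, A., Walther, A.: A semismooth conjugate gradients method – theoretical analysis. Optim. Methods Softw. **39** (2024)
19. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
20. Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proc. ICML (2020)
21. Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: Proc. ICML (2023)
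22. Kong, S., Lewis, A.S.: The cost of nonconvexity in deterministic nonsmooth optimization. Math. Oper. Res. **49** (2024)
23. Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. In: Proc. COLT (2023)
24. Neumaier, A., Kimiaei, M., Azmi, B.: Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. Numer. Algorithms (2024)
25. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Can. J. Math. **6**, 393–404 (1954)
26. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proc. Symposium on the Mathematical Theory of Automata, pp. 615–622 (1962)
27. Zhang, Z., Sra, S.: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
28. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**, 556–572 (2007)
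29. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
30. Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures. Preprint (2025)
31. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
32. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
33. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
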